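# Density Criteria for Off-Grid System Identification with Several Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-varying system with unknown, uniformly separated, off-grid delay-Doppler shifts is known to be stably identifiable when their class density is below $1/2$. We study how far this criterion extends to $K$ inputs that are probed simultaneously and observed through one output. On a fixed grid, a total density below $1/2$ still suffices. Off the grid, this fails for every $K\ge2$. For the class of all $s$-separated supports and probing signals in the Feichtinger algebra, we prove that identification is possible at every prescribed resolution if and only if the density per input is less than $1/(4K-2)$. Here the signals may depend on the class and the resolution. The total density threshold thus tends to $1/4$. Below $1/(4K-1)$, one choice of signals serves all resolutions, with a bound linear in the mutual separation of the supports. For this stronger notion the interval between the two values remains open. Finally, for one input and $s$-separated supports of class density $\theta<1/2$, the best stability constant of a normalized signal adapted to the resolution $\delta$ lies between constant multiples of $\delta^{7\theta}$ and $\delta^{\theta}$.

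## I. Introduction

The question of when a linear time-varying (LTV) system can be determined from its response to a probing signal goes back to Kailath [1] and Bello [2]. For a spreading function with known support, the threshold is a support area of $1$ [3]. Pfander [4] showed that this criterion is additive: when several inputs feed one output, the sum of their areas has the same threshold.

For discrete spreading functions, Beurling density takes the place of area. Aubel and Bölcskei [5] obtained the threshold $1/2$ for unknown supports inside a lattice. Vlačić, Aubel, and Bölcskei [6] then removed the lattice at no cost in density. They proved that the Gaussian identifies every class of uniformly separated supports of density below $1/2$, and that this condition is necessary for closed shift-invariant classes. Their stability bound is proportional to the mutual separation of the two supports being compared. We examine how far the criterion and the bound can be taken.

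### A. Fundamental limits for several inputs

Consider $K$ transmitters that send $x_1,\dots,x_K$ to one receiver, which observes

$$
y(t)=\sum_{j=1}^K\ \sum_{(\tau,\nu)\in\Lambda_j}\alpha_{j,\tau,\nu}\,x_j(t-\tau)\,e^{2\pi i\nu t}. \tag{1}
$$

The sets $\Lambda_j$ and the weights are unknown, and no relation between different $\Lambda_j$ is assumed. If all supports lie in a grid $h\mathbb Z^2$, however fine, we may take Gaussians delayed by $jh/K$. Then (1) is a single-input system on a disjoint union of shifted supports, and by [6] a total density below $1/2$ suffices.

Without a grid, additivity fails. When identification is required at every prescribed resolution, the threshold per input is $1/(4K-2)$ rather than $1/(2K)$. For two inputs it is $1/6$ rather than $1/4$, and for many inputs half of the density is lost.

The obstruction is topological. Vector bundles were applied to multi-window Gabor systems by Balan [7], and recent work uses Chern classes to decide the existence of well-localized windows on a fixed lattice [8], [9]. On the real line, those obstructions exclude only the critical density. The non-uniform multi-window density theorem of [10] likewise involves only the total density. We let the $K$ lattices move independently, which produces an obstruction well below the critical density. The use of inverse characteristic classes is borrowed from the theory of $k$-regular maps [11].

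The matching construction uses small polynomial perturbations of the Gaussian. They are chosen so that $N$ colliding paths act like one interpolation node of multiplicity at most $2N-1$, in the sense of Brekke and Seip [12]. A dimension count followed by rescaling also underlies the construction of $k$-regular maps in [13]. We combine this with Beurling's method of weak limits, as developed for Gabor systems in [14].

### B. Dependence on the mutual separation

The same construction improves the stability bound for one input. As in Donoho's treatment of super-resolution [15], fix a resolution $\delta$. The bound in [6] is then of order $\delta$. We show that, at low density, a signal adapted to $\delta$ attains a small power of $\delta$. For the class of all $s$-separated supports, the best exponent is comparable to the density. The signal encodes position at several scales, in the spirit of Shannon's bandwidth-expanding modulation [16].

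*Notation.* We identify $\mathbb R^2$ with $\mathbb C$ and fix $p\in(1,\infty)$. Let $\pi(\tau+i\nu)x(t)=e^{2\pi i\nu t}x(t-\tau)$, $\varphi(t)=2^{1/4}e^{-\pi t^2}$, and $\mathcal V_\varphi x(\lambda)=\langle x,\pi(\lambda)\varphi\rangle$. The modulation space norm is $\|x\|_{M^p}=\|\mathcal V_\varphi x\|_{L^p}$, and $M^1$ is the Feichtinger algebra. For $\mu=\sum_\lambda\alpha_\lambda\delta_\lambda$, put $\|\mu\|_p=\|\alpha\|_{\ell^p}$ and $\mathcal H_\mu x=\sum_\lambda\alpha_\lambda\pi(\lambda)x$.

A set is *$s$-separated* if its distinct points are at least $s$ apart. The mutual separation $\mathrm{ms}(\Lambda,\Lambda')$ is the infimum of $|\lambda-\lambda'|$ over distinct $\lambda\in\Lambda$ and $\lambda'\in\Lambda'$, with $\inf\varnothing=\infty$. Following [6], the class density of a collection $\mathcal L$ of sets is

$$
\mathcal D^+(\mathcal L)=\limsup_{R\to\infty}\ \sup_{\Lambda\in\mathcal L,\ z\in\mathbb C}\frac{\#\big(\Lambda\cap(z+[0,R]^2)\big)}{R^2}.
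$$

The class $\mathscr H(\mathcal L)^p$ consists of the measures with $\|\mu\|_p<\infty$ that are supported in a member of $\mathcal L$.

## II. Contributions

### A. Operators and identifiability

Throughout, $\mathcal L_1,\dots,\mathcal L_K$ are collections of $s$-separated sets for some $s>0$. For $\mu_j,\mu_j'\in\mathscr H(\mathcal L_j)^p$, write

$$
m=\min_j\ \mathrm{ms}(\operatorname{supp}\mu_j,\operatorname{supp}\mu_j').
$$

**Definition 1.** Signals $x_1,\dots,x_K\in M^1$ *stably identify* $(\mathcal L_1,\dots,\mathcal L_K)$ if there is a $C_1>0$ such that

$$
C_1\,(m\wedge1)\sum_{j}\|\mu_j-\mu_j'\|_p\le\Big\|\sum_j\big(\mathcal H_{\mu_j}x_j-\mathcal H_{\mu_j'}x_j\big)\Big\|_{M^p} \tag{2}
$$

for all such measures. They *identify it at resolution $\delta>0$* if there is a $C_1>0$ such that (2) holds whenever $m\ge\delta$.

The corresponding upper bound holds automatically [6, Prop. 1], so for $K=1$ stable identifiability is the notion of [6]. It implies identifiability at every resolution. Paths that belong to different inputs are allowed to coincide.

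### B. A sufficient condition and its sharpness

**Theorem 1 (Sufficient conditions).** *Let $\theta_j=\mathcal D^+(\mathcal L_j)$.*

*(i) If $4\sum_j\theta_j-2\max_j\theta_j<1$, then for every $\delta>0$ there are signals that identify $(\mathcal L_1,\dots,\mathcal L_K)$ at resolution $\delta$.*

*(ii) If $4\sum_j\theta_j-\max_j\theta_j<1$, then there are signals that stably identify $(\mathcal L_1,\dots,\mathcal L_K)$.*

*In both cases each signal is a polynomial times $\varphi$. The signals depend on the collections and, in (i), on $\delta$.*

The converse applies to all signals in $M^1$.

**Theorem 2 (An obstruction to identifiability).** *Let $q,n_1,\dots,n_K$ be positive integers with $\sum_j(n_j+1)>q$, and let $\gamma_1,\gamma_2$ span a parallelogram of area $2q$. Suppose that each $\mathcal L_j$ contains all translates of the lattice*

$$
\Gamma_j=\mathbb Z\,\gamma_1/n_j+\mathbb Z\,\gamma_2 .
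$$

*Then no signals in $M^1$ identify $(\mathcal L_1,\dots,\mathcal L_K)$ at resolution $s/2$. In particular, none identify it stably.*

Take $n_1=n$, $n_2=\dots=n_K=1$, and $q=n+2K-2$. The densities $\theta_j=n_j/(2q)$ of these lattices satisfy $4\sum_j\theta_j-2\max_j\theta_j=1$. Hence Theorem 1(i) is sharp at all these density vectors. The case $n=1$ gives equal densities $1/(4K-2)$. We do not claim that the condition is necessary for each individual shift-invariant class.

### C. Stability at a prescribed resolution

For a single collection $\mathcal L$ of $s$-separated sets, define

$$
\kappa(\delta)=\sup_{\|x\|_{M^1}\le1}\ \inf_{\mu,\mu'}\frac{\|\mathcal H_\mu x-\mathcal H_{\mu'}x\|_{M^p}}{\|\mu-\mu'\|_p}.
$$

The infimum runs over distinct $\mu,\mu'\in\mathscr H(\mathcal L)^p$ whose supports have mutual separation at least $\delta$. By [6, Thm. 1], $\kappa(\delta)\gtrsim\delta$ for $\delta\le1$ when $\mathcal D^+(\mathcal L)<1/2$.

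**Theorem 3 (The resolution exponent).** *Let $k\ge2$ be an integer. The following hold for all sufficiently small $\delta$, with constants independent of $\delta$.*

*(i) If $\mathcal D^+(\mathcal L)<1/(4k-1)$, then $\kappa(\delta)\gtrsim\delta^{1/k}$.*

*(ii) If $\mathcal L$ contains all translates of a lattice of covolume $k+1$, then $\kappa(\delta)\lesssim\delta^{1/k}$.*

### D. Examples

We apply these results to two of the families considered in [6].

**Corollary 1 (Separated class).** *Let each $\mathcal L_j$ consist of all $s$-separated sets, and let $\theta=2/(\sqrt3\,s^2)$ be its class density.*

*(i) Identification is possible at every resolution if and only if $\theta<1/(4K-2)$.*

*(ii) Stable identification is possible if $\theta<1/(4K-1)$ and impossible if $\theta\ge1/(4K-2)$.*

*(iii) If $K=1$ and $\theta<1/2$, then $\delta^{7\theta}\lesssim\kappa(\delta)\lesssim\delta^\theta$ as $\delta\to0$.*

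For $K\ge2$, we have not decided whether stable identification is possible for $1/(4K-1)\le\theta<1/(4K-2)$. Under either notion, the threshold for the total density $K\theta$ tends to $1/4$.

**Corollary 2 (Rayleigh class).** *Let each $\mathcal L_j$ consist of the $s$-separated sets with at most $\theta R^2$ points in every translate of $(0,R)^2$. Identification is possible at every resolution if $\theta<1/(4K-2)$, and stably if $\theta<1/(4K-1)$. Neither is possible if $\theta>1/(4K-2)$, $s\le\sqrt{4K-2}$, and $R$ is sufficiently large.*

There is also an exact statement for supports that are known to the receiver but not to the designer of the signals.

**Corollary 3 (Multi-window Riesz sequences).** *There exist $x_1,\dots,x_K\in M^1$ such that $\{\pi(\lambda)x_j\}_{1\le j\le K,\ \lambda\in\Lambda_j}$ is a Riesz sequence in $L^2(\mathbb R)$ for all $s$-separated $\Lambda_1,\dots,\Lambda_K$ if and only if $2/(\sqrt3\,s^2)<1/(2K-1)$.*

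## III. The Bargmann-Fock space and the probing signals

For an entire function $F$, put $|F|_*(z)=|F(z)|e^{-\pi|z|^2/2}$. For $1\le r\le\infty$, let $\|F\|_r$ be the $L^r$ norm of $|F|_*$. The operators

$$
W_\lambda F(z)=e^{\pi\bar\lambda z-\pi|\lambda|^2/2}F(z-\lambda)
$$

satisfy $|W_\lambda F|_*(z)=|F|_*(z-\lambda)$ and $W_\lambda W_v=e^{-\pi i\operatorname{Im}(\lambda\bar v)}W_{\lambda+v}$.

The Bargmann transform carries $\|\cdot\|_{M^r}$ to $\|\cdot\|_r$ and $\pi(\lambda)$ to a unimodular multiple of $W_{\bar\lambda}$. It maps the polynomial multiples of $\varphi$ onto the polynomials [17, §3.4]. Reflection preserves separation and density, and unimodular factors can be absorbed into the weights. We may therefore prove the positive results with $W_\lambda$ in place of $\pi(\lambda)$.

The next three lemmas are proved in the appendix. By an *equation* we mean a monic homogeneous linear differential equation with constant coefficients. The only solution of an equation of order $0$ is $0$.

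**Lemma 1.** *There are polynomials $P_1,\dots,P_K$, with $\deg P_j=4K+2j$, that have the following property. Let $E_j$ solve an equation of order $n_j\in\{0,1,2\}$, suppose that not all $E_j$ are zero, and put $N=\sum_jn_j$. Then $\sum_jE_jP_j$ vanishes at $0$ to order at most $2N-2$.*

Fix such polynomials. Our probing signals have the Bargmann transforms

$$
G_j(z)=P_j(\eta z),
$$

where $\eta>0$ will be small.

For finite-dimensional spaces of entire functions, $V_n\to V$ means that suitable bases of $V_n$ converge locally uniformly to a basis of $V$. Put $S_rF(\xi)=F(\xi/r)$.

**Lemma 2.** *Let $j(1),\dots,j(N)$ be inputs, none occurring more than twice. For each $n$, let the pairs $(j(l),\lambda_{l,n})$, $1\le l\le N$, be distinct, and put*

$$
V_n=\operatorname{span}\{W_{\lambda_{l,n}}G_{j(l)}:1\le l\le N\},\qquad\text{with }\eta=\eta_n .
$$

*Suppose that $r_n\in(0,1]$, $\eta_n/r_n\to0$, and $\lambda_{l,n}/r_n\to0$ for all $l$. Then a subsequence of $S_{r_n}V_n$ converges to an $N$-dimensional space of polynomials of degree at most $2N-2$.*

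**Lemma 3.** *Let $X\subset\mathbb C$ carry positive integer multiplicities. Suppose that, for some $R>0$ and $\beta<1$, every open disk of radius $R$ has total multiplicity at most $\beta\pi R^2$. Then there is an entire $H\not\equiv0$ with $\|H\|_1<\infty$ that vanishes on $X$ with at least these multiplicities.*

## IV. Proof of Theorem 1

Theorem 1 and Theorem 3(i) follow from one estimate. Let $\mathcal K_1,\dots,\mathcal K_L$ be collections of $s$-separated sets. Attach an input $j(l)$ to each $l$, using no input more than twice. A *configuration* consists of subsets $\Lambda_l$ of members of $\mathcal K_l$, where two sets attached to the same input are required to be disjoint.

Put $\rho=(s\wedge1)/(2L)$. Call $\lambda\in\Lambda_l$ *paired* if $\lambda=\lambda_0+v$, where $|v|\le\rho$ and $\lambda_0\in\Lambda_{l'}$ for some $l'<l$ with $j(l')=j(l)$. The partner $\lambda_0$ is unique, and distinct paired points of $\Lambda_l$ have distinct partners. Define

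$$
a_{l,\lambda}=\begin{cases}|v|^{-1}\,W_{\lambda_0}(W_v-I)\,G_{j(l)},&\lambda\text{ paired},\\ W_\lambda G_{j(l)},&\text{otherwise.}\end{cases}
$$

**Proposition 1.** *Suppose that*

$$
2\sum_l\mathcal D^+(\mathcal K_l)-\max_l\mathcal D^+(\mathcal K_l)<1. \tag{3}
$$

*Then, for every sufficiently small $\eta>0$,*

$$
\Big\|\sum_{l,\lambda}c_{l,\lambda}a_{l,\lambda}\Big\|_p\asymp\|c\|_{\ell^p},
$$

*with constants independent of $c$ and of the configuration.*

*Proof.* Join two indices $(l,\lambda)$ and $(l',\lambda')$ if $|\lambda-\lambda'|\le\rho$, and call the connected components *clusters*. Each label $l$ occurs at most once in a cluster. Otherwise, a shortest path between distinct indices with equal labels would have at most $L$ edges, and its endpoints would be less than $s$ apart. Thus a cluster has at most $L$ elements and diameter at most $1$.

For a cluster $\mathcal C$, let $\zeta_{\mathcal C}$ be any one of its points, and put

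$$
V_{\mathcal C}=\operatorname{span}\{a_{l,\lambda}:(l,\lambda)\in\mathcal C\}=\operatorname{span}\{W_\lambda G_{j(l)}:(l,\lambda)\in\mathcal C\}.
$$

The elements of $W_{-\zeta_{\mathcal C}}V_{\mathcal C}$ solve an equation of order at most $L(6K+1)$ whose characteristic roots have modulus at most $\pi$. They are therefore bounded by a fixed exponential times the size of their initial data. Cauchy's estimates give

$$
|f|_*(z)\le A\,\|f\|_\infty\,e^{-|z-\zeta_{\mathcal C}|^2},\qquad f\in V_{\mathcal C}, \tag{4}
$$

where $A$ depends only on $K$ and $L$.

*Step 1: Different clusters cannot cancel.* We claim that, for all small $\eta$ and all finitely supported families $f_{\mathcal C}\in V_{\mathcal C}$,

$$
\max_{\mathcal C}\|f_{\mathcal C}\|_\infty\lesssim\Big\|\sum_{\mathcal C}f_{\mathcal C}\Big\|_\infty, \tag{5}
$$

uniformly in the configuration. Otherwise there are $\eta_n\to0$, configurations, and families for which the left side equals $1$ and the right side tends to $0$.

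Translate so that a cluster attaining the maximum has $\zeta_{\mathcal C}=0$, and number the clusters by increasing $|\zeta_{\mathcal C}|$. Pass to a diagonal subsequence along which each numbered cluster is eventually absent, escapes to infinity, or has fixed labels and convergent points. Let $X$ be the set of limit points, and let $N_\zeta$ be the number of indices converging to $\zeta\in X$. Limits from different clusters are at least $\rho$ apart.

Apply Lemma 2 with $r_n=1$ to the indices converging to each $\zeta$, after translating by $-\zeta$. Exponential polynomials with different exponents are independent. Along a further diagonal subsequence, the function attached to each convergent cluster therefore tends locally uniformly to a sum

$$
\sum_\zeta e^{\pi\bar\zeta z}Q_\zeta(z),\qquad \deg Q_\zeta\le2N_\zeta-2,
$$

taken over the limit points of that cluster. Call these limit functions $f_1,f_2,\dots$. By (4) and separation,

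$$
\|f_1\|_\infty=1,\qquad\sup_z\sum_i|f_i|_*(z)<\infty,\qquad\sum_if_i=0. \tag{6}
$$

Give $\zeta$ the multiplicity $2N_\zeta-1$, and let $l_0$ attain the maximum in (3). Each label occurs at most once at $\zeta$. The multiplicity is thus at most the number obtained by counting label $l_0$ once and every other label twice.

Given $\varepsilon>0$, a covering by squares shows that, for large $R$, every member of $\mathcal K_l$ has at most $(\mathcal D^+(\mathcal K_l)+\varepsilon)\pi R^2$ points in each open disk of radius $R$. These bounds pass to the limit. By (3), Lemma 3 applies to $X$ and yields a function $H$.

Choose $\zeta$ with $Q_\zeta\ne0$. Divide $H$ by a power of $z-\zeta$ to obtain an entire function $H_1$ that vanishes at $\zeta$ to order exactly $\deg Q_\zeta$. Then $\|H_1\|_1<\infty$, and the reproducing formula gives

$$
\int_{\mathbb C}H_1(z)\,\overline{z^de^{\pi\bar wz}}\,e^{-\pi|z|^2}\,\mathrm dz=\pi^{-d}H_1^{(d)}(w).
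$$

By (6), we may pair $H_1$ with $\sum_if_i=0$ term by term. The leading term of $Q_\zeta$ contributes a nonzero number, and all other terms contribute zero. This contradiction proves (5). Fix an $\eta$ for which it holds.

*Step 2: Inside a cluster.* We claim that

$$
\Big\|\sum_{(l,\lambda)\in\mathcal C}c_{l,\lambda}a_{l,\lambda}\Big\|_\infty\asymp\max_{\mathcal C}|c_{l,\lambda}|. \tag{7}
$$

Translate the cluster into the unit disk, which changes only unimodular factors. Describe each paired point by $|v|$ and $u=v/|v|$. For each set of labels and pairings, the parameters have compact closure. The functions $a_{l,\lambda}$ extend continuously to this closure, because

$$
|v|^{-1}(W_v-I)G_j\to\pi\bar u\,zG_j-u\,G_j'\qquad\text{as }|v|\to0 .
$$

It remains to check linear independence on the closure. A pair with $v\neq0$ spans the same space as two ordinary shifts. Two points of the same input that are not partners stay at least $\rho$ apart. So, at any one point, input $j$ contributes at most a polynomial of degree $4K+2j$ and one of degree $4K+2j+1$, each multiplied by the exponential of that point. All these degrees are distinct. Independence follows, and compactness gives (7).

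*Step 3: Passage to $\ell^p$.* We use Sjöstrand's commutator argument [18]. Abbreviate $(l,\lambda)$ to $\lambda$. By (4) and (7), $|a_\lambda|_*(z)\lesssim e^{-|z-\lambda|^2}$, so Schur's test gives the upper bound.

For the lower bound, let $c$ be finitely supported and $F=\sum c_\lambda a_\lambda$. For $w\in\mathbb C$, put $\omega(z)=e^{-\varepsilon|z-w|}$ and $M=\max_\lambda|c_\lambda|\omega(\lambda)$. Apply (5) and (7) to the coefficients $c_\lambda\omega(\lambda)$. Since $|\omega(\lambda)-\omega(z)|\le\omega(\lambda)(e^{\varepsilon|z-\lambda|}-1)$, we obtain

$$
M\lesssim\sup_z\omega(z)|F|_*(z)+M\sup_z\sum_\lambda\big(e^{\varepsilon|z-\lambda|}-1\big)e^{-|z-\lambda|^2}.
$$

For small $\varepsilon$, the last term can be absorbed, uniformly in $w$ and the configuration. Take $w=\lambda$ and use the submean inequality $|F|_*^p(z)\lesssim\int_{|z'-z|\le1}|F|_*^p(z')\,\mathrm dz'$. This gives

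$$
|c_\lambda|^p\lesssim\int_{\mathbb C}|F|_*^p(z)\,e^{-p\varepsilon|z-\lambda|}\,\mathrm dz .
$$

Summing over $\lambda$ proves the lower bound, which extends to all $c\in\ell^p$ by continuity. ∎

Before applying the proposition, we relate its coefficients to the weights. On the union of two sets attached to one input, we have

$$
\sum_\lambda\alpha_\lambda W_\lambda=\sum_{\lambda\text{ not paired}}c_\lambda W_\lambda+\sum_{\lambda\text{ paired}}c_\lambda W_{\lambda_0}\frac{W_v-I}{|v|}. \tag{8}
$$

For paired $\lambda$, the coefficients satisfy $|c_\lambda|=|v||\alpha_\lambda|$ and $|c_{\lambda_0}-\alpha_{\lambda_0}|=|\alpha_\lambda|$. All other coefficients are unchanged. If $\alpha^\circ$ denotes the restriction of $\alpha$ to the paired points, then

$$
\|\alpha\|_{\ell^p}\le\|c\|_{\ell^p}+2\|\alpha^\circ\|_{\ell^p}. \tag{9}
$$

*Proof of Theorem 1.* (i) If $m\ge\delta$, the sets $\operatorname{supp}\mu_j\cup\operatorname{supp}\mu_j'$ are $(s\wedge\delta)$-separated. For each $j$, they form a collection of class density at most $2\theta_j$. The left side of (3) is nondecreasing in each density, so Proposition 1 applies with one collection per input. No point is paired, and (2) follows.

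(ii) Take $L=2K$, and attach the sets $\operatorname{supp}\mu_j$ and $\operatorname{supp}\mu_j'\setminus\operatorname{supp}\mu_j$ to input $j$. Then (3) is the hypothesis of (ii). Apply (8) to the weights of $\mu_j-\mu_j'$. Every paired point has $|v|\ge m$, so (9) gives $(m\wedge1)\|\alpha\|_{\ell^p}\le3\|c\|_{\ell^p}$ for each input. Proposition 1 now yields (2). ∎

## V. Proof of Theorem 2

We use a vector-valued Zak transform.

**Lemma 4.** *Let $\Xi$ be a lattice of integer covolume $q$. There are a bounded linear map $Z:M^1\to\mathbb C^q$ and a constant $C$ with the following properties.*

*(a) For every $y\in M^1$ and $\varepsilon>0$, some finitely supported measure $\sigma\ne0$ on $\Xi$ satisfies*

$$
\|\mathcal H_\sigma y\|_{M^p}\le(C|Zy|+\varepsilon)\,\|\sigma\|_p .
$$

*(b) Let $y_{j,a}\in M^1$, for $1\le j\le K$ and $1\le a\le n_j$, where $n_j\ge1$ and $\sum_j(n_j+1)>q$. Then there are $w_1,\dots,w_K\in\mathbb C$ for which the vectors $Z\pi(w_j)y_{j,a}$ are linearly dependent.*

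*Proof.* Metaplectic operators are isomorphisms of $M^1$ and of $M^p$. Up to unimodular factors, they implement the action of $SL_2(\mathbb R)$ on time-frequency shifts [17, §§9.4, 11.3]. We may thus assume that $\Xi=q\mathbb Z\times\mathbb Z$. Put

$$
(Zy)_n=\sum_{k\in\mathbb Z}y(n-qk),\qquad n\in\mathbb Z/q\mathbb Z .
$$

Both $y$ and $\mathcal V_\varphi y$ are continuous and lie in the amalgam space $W(L^\infty,L^1)$, with norms $\lesssim\|y\|_{M^1}$ [17, §12.1]. In particular, $Z$ is bounded.

(a) Poisson summation gives

$$
\Sigma(z):=\sum_{\gamma\in\Xi}\mathcal V_\varphi(\pi(\gamma)y)(z)=\sum_{n\in\mathbb Z}(Zy)_n\,\overline{\pi(z)\varphi(n)},
$$

first for Schwartz functions and then, by continuity, for $y\in M^1$. Hence $|\Sigma|\lesssim|Zy|$.

Let $Q=[-R,R]^2$, and let $\sigma$ be the counting measure of $\Xi\cap Q$. Then

$$
\big|\mathcal V_\varphi\mathcal H_\sigma y-\mathbf 1_Q\Sigma\big|(z)\le\sum_{\gamma\in\Xi}|\mathcal V_\varphi y(z-\gamma)|\,|\mathbf 1_Q(\gamma)-\mathbf 1_Q(z)| .
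$$

The right side is bounded uniformly in $z$ and $R$, and its integral is

$$
\int_{\mathbb C}|\mathcal V_\varphi y(u)|\;\#\{\gamma\in\Xi:\mathbf 1_Q(\gamma)\ne\mathbf 1_Q(\gamma+u)\}\,\mathrm du .
$$

The count is $O(R^2)$ uniformly in $u$ and $O(R)$ for fixed $u$. By dominated convergence, the integral is $o(R^2)$. Thus $\|\mathcal H_\sigma y\|_{M^p}\lesssim(|Zy|+o(1))R^{2/p}$, while $\|\sigma\|_p\asymp R^{2/p}$. This proves (a).

(b) For every $y\in M^1$, the function $F(w)=Z\pi(w)y$ is continuous and satisfies

$$
F(\tau,\nu+1)=F(\tau,\nu),\qquad F(\tau+q,\nu)=e^{2\pi iq\nu}F(\tau,\nu).
$$

Let $\ell$ be the line bundle over $\mathbb T=\mathbb R^2/\Xi$ defined by

$$
(\tau,\nu,b)\sim(\tau,\nu+1,b)\sim(\tau+q,\nu,e^{-2\pi iq\nu}b).
$$

The map $(w,b)\mapsto bF(w)$ is well defined on $\ell$. The clutching function has winding number $-q$, so $c_1(\ell)\ne0$.

Let $\ell_j$ be the pullback of $\ell$ to $\mathbb T^K$ by the $j$th projection, and put $e_j=c_1(\ell_j)$. Then $e_j^2=0$, and $e_1\cdots e_K\ne0$ by the Künneth formula.

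Suppose that the vectors in (b) are always independent. They then embed $\bigoplus_j\ell_j^{\oplus n_j}$ into the trivial bundle of rank $q$. By the Whitney product formula [19, §14], the orthogonal complement has total Chern class

$$
\prod_j(1+e_j)^{-n_j}=\prod_j(1-n_je_j).
$$

Its $K$th Chern class is therefore nonzero. But its rank is $q-\sum_jn_j<K$, a contradiction. ∎

*Proof of Theorem 2.* The lattice $\Xi=\mathbb Z\gamma_1/2+\mathbb Z\gamma_2$ has covolume $q$. For fixed $j$, the points $u_{j,a}=a\gamma_1/(2n_j)$, $1\le a\le n_j$, are distinct modulo $\Xi$.

Given $x_1,\dots,x_K\in M^1$, apply Lemma 4(b) to the functions $\pi(u_{j,a})x_j$. We obtain points $w_j$ and coefficients $b_{j,a}$, not all zero, such that

$$
y=\sum_{j,a}b_{j,a}\,\pi(w_j+u_{j,a})\,x_j
$$

satisfies $Zy=0$. For any $\varepsilon>0$, Lemma 4(a) gives a $\sigma$ with $\|\mathcal H_\sigma y\|_{M^p}\le\varepsilon\|\sigma\|_p$. Expanding, we find measures $\sigma_j$ with

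$$
\mathcal H_\sigma y=\sum_j\mathcal H_{\sigma_j}x_j,\qquad\|\sigma_j\|_p=\|\sigma\|_p\,\|(b_{j,a})_a\|_{\ell^p}.
$$

The support of $\sigma_j$ lies in the disjoint union of $w_j+\Gamma_j$ and $w_j+\gamma_1/(2n_j)+\Gamma_j$. Write $\sigma_j=\mu_j-\mu_j'$ accordingly. Twice the difference of two points, one from each translate, is a nonzero element of $\Gamma_j$. Hence $m\ge s/2$. Since $\varepsilon$ is arbitrary, (2) fails for every $C_1>0$. ∎

## VI. Proof of Theorem 3

(i) Put $K=2k-1$ and $B=\delta^{-1/k}\ge1$. Let $\gamma_2,\dots,\gamma_K$ list the points $B^r/2$ and $iB^r/2$, for $1\le r\le k-1$.

Given $\mu$ and $\mu'$, attach $\Lambda=\operatorname{supp}\mu$ and $\operatorname{supp}\mu'\setminus\Lambda$ to input $1$. For $j\ge2$, attach $\Lambda+\gamma_j$ to input $j$. These $2k$ sets are subsets of translates of members of $\mathcal L$, and (3) becomes $(4k-1)\mathcal D^+(\mathcal L)<1$. So Proposition 1 applies, with $\eta$ and all constants independent of $\delta$. We probe with

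$$
G=G_1+\varepsilon\sum_{j=2}^KW_{\gamma_j}G_j .
$$

Let $T$ be the operator (8) formed from the weights of $\mu-\mu'$. We have $W_vW_{\gamma_j}=\chi_j(v)W_{\gamma_j}W_v$, where $\chi_j(v)=e^{-2\pi i\operatorname{Im}(v\bar\gamma_j)}$. It follows that

$$
TW_{\gamma_j}G_j=\sum_{\lambda\text{ paired}}d_{j,\lambda}\,W_{\lambda_0}W_{\gamma_j}G_j+R_j,\qquad d_{j,\lambda}=c_\lambda\frac{\chi_j(v)-1}{|v|},
$$

with

$$
R_j=\sum_{\lambda\text{ not paired}}c_\lambda W_\lambda W_{\gamma_j}G_j+\sum_{\lambda\text{ paired}}c_\lambda\chi_j(v)\,W_{\lambda_0}W_{\gamma_j}\frac{(W_v-I)G_j}{|v|}.
$$

The functions multiplying $c_\lambda$ in $R_j$ have a common Gaussian envelope, centered at $\lambda+\gamma_j$. Schur's test gives $\|R_j\|_p\lesssim\|c\|_{\ell^p}$, uniformly in $\gamma_j$.

Apply Proposition 1 to $TG-\varepsilon\sum_jR_j$. For a sufficiently small $\varepsilon>0$, independent of $\delta$, the remainders are absorbed and

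$$
\|TG\|_p\gtrsim\|c\|_{\ell^p}+\sum_{j\ge2}\|d_j\|_{\ell^p}. \tag{10}
$$

Consider a paired point. It satisfies $|v|\ge\delta=B^{-k}$. If $|v|\ge1/B$, then $|c_\lambda|\ge|\alpha_\lambda|/B$. Otherwise $B^{-r-1}\le|v|<B^{-r}$ for some $1\le r\le k-1$. One of the two points $\gamma_j$ of modulus $B^r/2$ then satisfies

$$
\frac1{2\sqrt2\,B}\le|\operatorname{Im}(v\bar\gamma_j)|\le\frac12 .
$$

For this $j$ we get $|\chi_j(v)-1|\ge1/B$, so $|d_{j,\lambda}|\ge|\alpha_\lambda|/B$.

By (9) and (10), $\|\alpha\|_{\ell^p}\lesssim B\,\|TG\|_p$. Since $\|G\|_1$ is bounded independently of $\delta$, normalization gives $\kappa(\delta)\gtrsim\delta^{1/k}$.

(ii) Let $\Xi$ be the given lattice, take $Z$ from Lemma 4, and let $\|x\|_{M^1}\le1$. The vectors $F(w)=Z\pi(w)x\in\mathbb C^{k+1}$ are uniformly bounded. There are $\gtrsim\delta^{-2}$ points $w\in\delta\mathbb Z^2$ with $|w|\le s/4$, and $\mathbb{CP}^k$ has real dimension $2k$. By comparison of volumes, either one of the corresponding vectors is zero, or two of them span complex lines at an angle $\lesssim\delta^{1/k}$. In both cases there are distinct such points $w,w'$ and scalars $b,b'$ with

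$$
\max(|b|,|b'|)=1,\qquad|bF(w)-b'F(w')|\lesssim\delta^{1/k}.
$$

Apply Lemma 4(a) to $y=b\,\pi(w)x-b'\pi(w')x$. It gives distinct measures $\mu$ on $w+\Xi$ and $\mu'$ on $w'+\Xi$ with

$$
\|\mathcal H_\mu x-\mathcal H_{\mu'}x\|_{M^p}\lesssim\delta^{1/k}\|\mu-\mu'\|_p .
$$

Their supports have mutual separation at least $\delta$, because $\delta\le|w-w'|\le s/2$. The constants do not depend on $x$. ∎

## VII. Proofs of Corollaries 1, 2, and 3

*Proof of Corollary 1.* The packing inequality of [20] and the hexagonal lattice show that the class density is $\theta$. The class contains all translates of every hexagonal lattice of covolume at least $1/\theta$. Items (i) and (ii) follow from Theorem 1 and from Theorem 2 with $n_j=1$ and $q=2K-1$.

For the upper bound in (iii), use Theorem 3(ii) with $k=\lceil1/\theta\rceil-1$, so that $1/k>\theta$. For the lower bound with $\theta<1/7$, let $k$ be the largest integer with $4k-1<1/\theta$. Then $k\ge2$ and $1/k\le4\theta/(1-3\theta)<7\theta$, so Theorem 3(i) applies. For $\theta\ge1/7$, use the bound $\kappa(\delta)\gtrsim\delta$ from [6]. ∎

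*Proof of Corollary 2.* Averaging over translates of $(0,R)^2$ shows that the class density is at most $\theta$, so Theorem 1 gives the positive statements. Under the hypotheses of the negative statement, the class contains all translates of $\sqrt{4K-2}\,\mathbb Z^2$, and Theorem 2 applies. ∎

*Proof of Corollary 3.* Sufficiency is Proposition 1 with $p=2$ and one collection per input. If the density condition fails, the hexagonal lattice $\Xi$ of covolume $2K-1$ is $s$-separated. By Lemma 4 with $n_j=1$, the lower Riesz bound then fails for suitable sets $\Lambda_j=w_j+\Xi$. ∎

## Appendix: Proofs of auxiliary results

*Proof of Lemma 1.* Let $\mathcal P$ be the vector space of tuples $(P_j)$ with $\deg P_j\le4K+2j$. Fix orders $(n_j)$ with $N\ge1$.

Multiplying all $E_j$ by $ce^{b\xi}$, with $c\neq0$, does not change the order of vanishing. We may therefore assume that the $N$ characteristic roots sum to zero, and consider the initial data only up to a scalar. The coefficients of the equations and the initial data then range over

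$$
Y=\mathbb C^{N-1}\times\mathbb{CP}^{N-1},\qquad\dim Y=2N-2 .
$$

The Taylor coefficients of $E_j$ are polynomial in the former and linear in the latter. Hence the set $\mathcal I\subset Y\times\mathcal P$ on which $\sum_jE_jP_j$ vanishes to order at least $2N-1$ is algebraic.

If some $E_j(0)\ne0$, this vanishing imposes $2N-1$ independent linear conditions on $\mathcal P$, since the conditions are triangular in the coefficients of $P_j$. The remaining part of $Y$ is empty or has dimension at most $2N-3$. On it, some $E_j$ has a simple zero at $0$, because $n_j\le2$. There the vanishing imposes $2N-2$ independent conditions.

Thus $\dim\mathcal I<\dim\mathcal P$, and the projection of $\mathcal I$ lies in a proper algebraic subset of $\mathcal P$. There are finitely many choices of $(n_j)$. Choose a tuple outside all these subsets whose leading coefficients are nonzero. ∎

*Proof of Lemma 2.* We argue by induction on $N$ and pass to subsequences freely. We use the identity

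$$
S_rW_\zeta F(\xi)=e^{-\pi|\zeta|^2/2}\,e^{\pi\bar\zeta\xi/r}\,(S_rF)(\xi-r\zeta). \tag{11}
$$

It shows that translating all points by $-\lambda_{1,n}$ does not affect the limit, so assume $\lambda_{1,n}=0$.

We first find $h_n=o(r_n)$ such that $S_{h_n}V_n$ converges to an $N$-dimensional space $U$ whose nonzero elements vanish at $0$ to order at most $2N-2$.

*Case 1: $\max_l|\lambda_{l,n}|/\eta_n$ is bounded.* This case includes $N=1$. Take $h_n=\eta_n$. By (11), $S_{h_n}V_n$ is spanned by the functions

$$
e^{b_{l,n}\xi}\,P_{j(l)}\big(\xi-\eta_n^2\,\overline{b_{l,n}}/\pi\big),\qquad b_{l,n}=\pi\overline{\lambda_{l,n}}/\eta_n .
$$

Assume that $b_{l,n}\to b_l$, so that these functions tend to $e^{b_l\xi}P_{j(l)}(\xi)$. If two indices $l\ne l'$ have the same input and $b_l=b_{l'}$, replace one of the two functions by their difference divided by $b_{l,n}-b_{l',n}$. This quotient tends to $\xi e^{b_l\xi}P_{j(l)}(\xi)$, since the shifted polynomials contribute only $O(\eta_n^2)$.

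For each input $j$, the limits are thus $P_j$ times a basis of solutions of an equation of order at most $2$. These orders sum to $N$. Lemma 1 gives the bound on the order of vanishing, and hence also linear independence.

*Case 2: $\max_l|\lambda_{l,n}|/\eta_n\to\infty$.* Take $h_n=\max_l|\lambda_{l,n}|$, and group the indices by the limit $c_a$ of $\lambda_{l,n}/h_n$. One limit is $0$ and another has modulus $1$, so there are at least two groups. Let $N_a<N$ be their sizes.

Center each group at one of its points and apply the induction hypothesis at scale $h_n$. By (11), its rescaled span tends to $e^{\pi\bar c_a\xi}U_a$, where $U_a$ consists of polynomials of degree at most $2N_a-2$. These spaces form a direct sum $U$, and $S_{h_n}V_n\to U$. The elements of $U$ solve an equation of order

$$
\sum_a(2N_a-1)\le2N-2 .
$$

Uniqueness for the initial value problem gives the bound on the order of vanishing.

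It remains to pass from scale $h_n$ to scale $r_n$. Taylor truncation at degree $2N-2$ is injective on $U$. By convergence of bases and Cauchy's estimates, the Taylor coefficients of every $u\in S_{h_n}V_n$ satisfy

$$
|u_d|\le C\max_{i\le2N-2}|u_i|
$$

for all $d$ and all large $n$. Put $\varepsilon_n=h_n/r_n\to0$. The elements of $S_{r_n}V_n$ are the functions $f(\xi)=u(\varepsilon_n\xi)$, so

$$
|f_d|\le C\,\varepsilon_n^{\,d-2N+2}\max_{i\le2N-2}|f_i|,\qquad d>2N-2 .
$$

Choose a basis of $S_{r_n}V_n$ whose truncated coefficient vectors are orthonormal. Along a subsequence, it converges locally uniformly to $N$ independent polynomials of degree at most $2N-2$. ∎

*Proof of Lemma 3.* We use the weight of Berndtsson and Ortega-Cerdà [21]. Put

$$
u(z)=\log\frac{|z|}R+\frac12\Big(1-\frac{|z|^2}{R^2}\Big)\quad\text{for }|z|<R,
$$

and $u=0$ elsewhere. Then $u\le0$ and $\Delta u=2\pi\delta_0-2R^{-2}\mathbf 1_{\{|z|<R\}}$. Write $m_\zeta$ for the multiplicities. By hypothesis,

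$$
\psi(z)=\beta\pi|z|^2+2\sum_{\zeta\in X}m_\zeta\,u(z-\zeta)
$$

is subharmonic.

For every subharmonic $\psi$ on $\mathbb C$ such that $e^{-\psi}$ is integrable near some point, [22, Thm. 4.4.4] provides an entire $H\not\equiv0$ with

$$
\int_{\mathbb C}|H|^2e^{-\psi}(1+|z|^2)^{-3}\,\mathrm dz<\infty .
$$

Near $\zeta$ we have $e^{-\psi}\asymp|z-\zeta|^{-2m_\zeta}$, so $H$ vanishes there to order at least $m_\zeta$. Finally, $\psi\le\beta\pi|z|^2$ with $\beta<1$, and the Cauchy-Schwarz inequality gives $\|H\|_1<\infty$. ∎
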